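\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\p}{{\bf p}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\0}{{\bf 0}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Almost All Tensors of Order at Least Four\\ Are Q-Tensors}
\author{Claude}
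\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A real tensor $\A$ of order $m$ and dimension $n$ is a Q-tensor if the tensor complementarity problem
$$\x\geq\0,\qquad \q+\A\x^{m-1}\geq\0,\qquad \x^\top(\q+\A\x^{m-1})=0$$
is solvable for every $\q\in\R^n$. Song and Qi obtained this property for strictly semi-positive tensors, which occupy a fraction at most $2^{-n}$ of the unit sphere of tensors. We prove that, for each fixed $m\geq4$, the fraction occupied by Q-tensors tends to one as $n\to\infty$. For matrices it tends to zero. We show in fact that the absolute value of the topological degree of a Gaussian tensor of order $m\geq 4$ tends to infinity in probability. Thus a typical problem remains solvable after any lower order terms are added, and it has many solutions for almost every $\q$. The order $m=3$ is left open.
\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity, Q-tensor, semi-positive tensor, random tensor, topological degree.
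\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 60G15, 55M25.
\end{abstract}

\section{Introduction}

An $n\times n$ real matrix $A$ is a Q-matrix if, for each $\q\in\R^n$, some $\x$ satisfies
$$\x\geq\0,\qquad \q+A\x\geq\0,\qquad \x^\top(\q+A\x)=0.$$
The classical route to this property goes through uniqueness. By the work of Eaves \cite{E71} and Karamardian \cite{K72}, the solution is unique for all $\q\geq\0$ exactly when $A$ is strictly semi-monotone, and such a matrix is a Q-matrix. Two converses are known. Cottle \cite{C80} proved that $A$ is strictly semi-monotone if all its principal submatrices are Q-matrices. A theorem of Gowda \cite{G90} implies that a symmetric copositive Q-matrix is strictly copositive.

For a tensor $\A$ of order $m$ and dimension $n$, the tensor complementarity problem TCP $(\q,\A)$ asks for a vector $\x$ with
\begin{equation}\label{tcp}
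\x\geq\0,\qquad \q+\A\x^{m-1}\geq\0,\qquad \x^\top(\q+\A\x^{m-1})=0.
\end{equation}
Song and Qi \cite{SQ16,SQ14} carried the classical route over to this problem. Uniqueness for all $\q\geq\0$ is equivalent to strict semi-positivity, which for symmetric tensors means strict copositivity, and it implies that $\A$ is a Q-tensor. P-tensors, R-tensors \cite{SQ14} and strong M-tensors \cite{GLQX} are also Q-tensors. Gowda \cite{G17} unified these results: a tensor of nonzero degree is a Q-tensor, and all these classes have degree one. Characterizations of Q-tensors are known within special families \cite{HSW,SP}.

We ask how much of solvability this theory explains. The Q-tensors form a cone, so a natural measure of their abundance is the fraction of the unit sphere that they occupy. This is the probability that a tensor with independent standard normal entries is a Q-tensor. A semi-positive tensor has nonnegative diagonal entries \cite{SQ16}, so semi-positivity has probability at most $2^{-n}$. We will prove that
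\begin{equation}\label{main}
\lim_{n\to\infty}\PP(\A\mbox{ is a Q-tensor})=
\begin{cases}0,& m=2,\\ 1,& m\geq4.\end{cases}
\end{equation}
For $m\geq4$ we show that $|\deg(\A)|\to\infty$ in probability. Hence all the criteria that force degree one, taken together, recognize a vanishing fraction of the Q-tensors. Our estimates do not settle $m=3$, and we do not treat random symmetric tensors.

The closest probabilistic results concern equations without sign constraints. Shub and Smale \cite{SS} computed the expected number of real roots of a Gaussian polynomial system. Wschebor \cite{W05} and Subag \cite{S23} proved that this number concentrates in high dimension. For a problem of complementarity type, McLennan and Berg \cite{MB} found the growth rate of the expected number of equilibria of a random bimatrix game. To our knowledge, it was not known for any $m\geq3$ whether the probability in (\ref{main}) stays away from zero.

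There are two obstacles. First, a single tensor must work for all $\q$. The degree can guarantee this, but it is a sum of exponentially many signs, and exact cancellation has to be excluded. Second, typical nonnegative vectors are far from orthogonal. The constraints at different points are therefore correlated, and the second moment argument of \cite{W05,S23} does not carry over.

In Section 2, we collect definitions and tools, and we write the degree as a signed sum over a finite set $X$ that depends only on the first $n-1$ rows of $\A$.

In Section 3, we show that such a sum is unlikely to take any given value if $X$ is large and has few close pairs. We verify these two properties of $X$ and deduce (\ref{main}).

\section{Preliminaries}

Let $I_n=\{1,\dots,n\}$, let $\e=(1,\dots,1)^\top$, and let $\e_i$ be the coordinate vectors. All norms are Euclidean. For $S\subset I_n$, $\R^S$ is the corresponding coordinate subspace. For a real tensor $\A=(a_{i_1\cdots i_m})$ we put $d=m-1$ and $F(\x)=\A\x^{m-1}$, so that
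$$F_i(\x)=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\ip{\g_i}{\x^{\otimes d}}.$$
We call $\g_i\in(\R^n)^{\otimes d}$ the $i$th {\bf row} of $\A$. The tensor is {\bf Gaussian} if its entries are independent standard normal variables. Then the $F_i$ are independent, and $\E F_i(\x)F_i(\y)=\ip{\x}{\y}^d$. At a unit vector, the value of $F_i$ and its derivatives along orthonormal tangent directions are independent, with variances $1$ and $d$.

The order $m$ is fixed, and limits refer to $n\to\infty$. {\bf With high probability} means with probability $1-o(1)$. Constants $C$ depend only on $m$ unless otherwise indicated. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_\varepsilon(s)=\varepsilon^{-1}\varphi(s/\varepsilon)$.

\begin{Definition} A tensor $\A$ is
\begin{itemize}
\item[(i)] {\bf semi-positive} ({\bf strictly semi-positive}) if each nonzero $\x\geq\0$ has an index $i$ with $x_i>0$ and $F_i(\x)\geq0$ ($F_i(\x)>0$);
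\item[(ii)] {\bf copositive} ({\bf strictly copositive}) if $\x^\top F(\x)\geq0$ ($>0$) for each nonzero $\x\geq\0$;
\item[(iii)] a {\bf Q-tensor} if (\ref{tcp}) is solvable for each $\q\in\R^n$;
\item[(iv)] an {\bf R$_0$-tensor} if $\0$ is the only solution of TCP $(\0,\A)$. In this case $\deg(\A)$ is the local degree at $\0$ of the componentwise minimum $\min\{\x,F(\x)\}$.
\end{itemize}
\end{Definition}

A simple example shows that neither of the two converses in Section 1 holds for tensors. See \cite{HSW} for other matrix theorems that fail.

\begin{Example}
Let $m,n\geq3$, and let $\A$ be the symmetric tensor of the form $(\e^\top\x)^m-c\,x_1x_2x_3(\e^\top\x)^{m-3}$. Then $F(\e_i)=\e$ for all $i$. If the smallest entry $q_i$ of $\q$ is negative, then $(-q_i)^{1/d}\e_i$ solves (\ref{tcp}). So $\A$ and all its principal sub-tensors are Q-tensors. For $c=27$, $\A$ is copositive but not strictly copositive. For $c>27$ it is not copositive, and hence not semi-positive by \cite[Theorem 3.3]{SQ16}.
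\end{Example}

\begin{Lemma}[{Gowda \cite[Theorem 3.1 and its proof, Theorem 5.1]{G17}}]\label{gowda}
Let $\A$ be an R$_0$-tensor, $P$ a polynomial map of degree less than $d$, and $\q\in\R^n$. The zero set of $\min\{\x,F(\x)+P(\x)+\q\}$ is compact, and the degree of this map on a large ball equals $\deg(\A)$. In particular, $\A$ is a Q-tensor if $\deg(\A)\neq0$. If TCP $(\q,\A)$ has only the zero solution for some $\q>\0$, then $\deg(\A)=1$.
\end{Lemma}

We use four standard facts.
\begin{itemize}
\item[(F1)] If $h$ is $L$-Lipschitz and $\g$ is a standard Gaussian vector, then $\PP(|h(\g)-\E h(\g)|>s)\leq2\exp(-s^2/(2L^2))$.
\item[(F2)] If $B_j$ are independent Bernoulli variables with means $p_j$, and $\chi_j=\pm1$, then $\PP(\sum\chi_jB_j=a)\leq C(\sum p_j(1-p_j))^{-1/2}$ for all $a$. This is a case of the Kolmogorov--Rogozin inequality \cite{Es}.
\item[(F3)] Let $G$ be a smooth Gaussian map from a $k$-dimensional Riemannian manifold to $\R^k$. Suppose that each $G(z)$ has a density $p_z$ and that the zeros of $G$ are almost surely regular. For a deterministic $f\geq0$, the Kac--Rice formula \cite[Chapter 6]{AW} states that
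$$\E\sum_{G(z)=0}f(z)=\int f(z)\,\E\big[\,|\det DG(z)|\ \big|\ G(z)=0\big]\,p_z(0)\,dz.$$
\item[(F4)] A cap of chordal radius $r\leq1$ in the $k$-dimensional unit sphere has normalized measure at most $r^k$. Hence, if $\y$ is uniform on the unit sphere of $\R^T$ with $|T|=k+1\geq2$, $\x\in\R^n$ is a unit vector, $\delta\le 1$ and $h\geq0$ is nonincreasing, then
$$\E\big[h(\|\x-\y\|);\ \|\x-\y\|\leq\delta\big]\leq\int_0^\delta h(r)\,kr^{k-1}\,dr.$$
\end{itemize}
For two nonnegative unit vectors $\x,\y$ we always write $\rho=\ip{\x}{\y}$ and $r=\|\x-\y\|$. Since $\rho=1-r^2/2$,
\begin{equation}\label{near}
1-\rho^{2d}\geq d(1-d\delta^2)\,r^2\qquad\mbox{for }r\leq\delta.
\end{equation}

Let $S'\subset S\subset I_n$ with $|S'|=|S|-1$, and let $\x$ be a unit vector in $\R^S$. Denote by $J(\x)$ the derivative of $(F_i)_{i\in S'}$ along the unit sphere of $\R^S$. It is a square matrix. We call $\A$ {\bf $\omega$-degenerate} if there are such $S',S,\x$ for which $|F_i(\x)|\leq\omega$ for all $i\in S'$ and, in addition, either $|F_j(\x)|\leq\omega$ for some $j\notin S'$ or $J(\x)$ has a singular value at most $\omega$.

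\begin{Lemma}\label{nondeg}
Let $\A$ be Gaussian, $R\geq2$ and $0<\omega<1$. Then
$$\PP(\A\mbox{ is $\omega$-degenerate and }\|\A\|\leq R)\leq(nR)^{Cn}\omega.$$
In particular, $\A$ is almost surely not $0$-degenerate.
\end{Lemma}

\begin{proof}
Fix $S',S$, and let $k=|S'|$. The sphere of $\R^S$ has an $\omega$-net of at most $(2n)^{Cn}\omega^{-k}$ points. If $\|\A\|\leq R$, the values $F_i$ and the least singular value of $J$ are Lipschitz with constant $(nR)^C$. So degeneracy gives a net point at which the same $k+1$ quantities are at most $s=(nR)^C\omega$ in absolute value. At a fixed point these quantities are independent, and each is that small with probability at most $n^2s$. For the singular value, this follows by considering the distance from each row to the span of the others. A union bound proves the inequality. Now let $\omega\to0$ and then $R\to\infty$.
\end{proof}

The central object of the paper is the set
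$$X=\big\{\x\geq\0:\ \|\x\|=1,\ x_n>0,\ \min\{x_i,F_i(\x)\}=0\mbox{ for all }i<n\big\}.$$
It does not depend on the last row $\g_n$.

\begin{Proposition}\label{formula}
A Gaussian tensor $\A$ is almost surely an R$_0$-tensor with $|X|\leq m^n$ and
\begin{equation}\label{degsum}
\deg(\A)=\sum_{\x\in X}\chi(\x)\,{\bf 1}\{\ip{\g_n}{\x^{\otimes d}}>0\},
\end{equation}
where the signs $\chi(\x)=\pm1$ depend only on $\x$ and $\g_1,\dots,\g_{n-1}$.
\end{Proposition}

\begin{proof}
Assume that $\A$ is not $0$-degenerate. Then no nonzero $\x$ has $F_i(\x)=0$ for all $i$ in its support, so $\A$ is an R$_0$-tensor. A point of $X$ with support $S$ is a regular zero of $(F_i)_{i\in S\setminus\{n\}}$ on the sphere of $\R^S$. By B\'ezout's theorem, $|X|\leq\sum_{S\ni n}d^{|S|-1}=m^{n-1}$.

Apply Lemma \ref{gowda} with $P=0$ and $\q=-\e_n$. A solution is nonzero, so its last coordinate is positive by the observation above. Thus the solutions are the points $F_n(\x)^{-1/d}\x$ with $\x\in X$ and $F_n(\x)>0$. If $S$ is the support of $\x$, then $F_i(\x)>0$ for $i\notin S$. The minimum map is therefore smooth near the solution, and its Jacobian determinant has the sign of $\det(\partial_jF_i(\x))_{i,j\in S}$. Use a positively oriented orthonormal basis of $\R^S$ whose last vector is $\x$. By Euler's identity, this determinant equals $d\,F_n(\x)\det J(\x)$, with $S'=S\setminus\{n\}$. Take $\chi(\x)={\rm sign}\det J(\x)$.
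\end{proof}

\section{Main results}

In this section $\A$ is Gaussian. Except in Theorem \ref{matrix}, we assume $m\geq4$, that is, $d\geq3$.

\subsection{Signed sums of Gaussian threshold functions}

We first show that sums like (\ref{degsum}) do not concentrate. The terms are strongly dependent, since there may be far more of them than there are Gaussian variables. We therefore perturb $\g$ so slightly that only a bounded number of terms can change, and we show that each of these has some noise of its own. The splitting of the vectors below is in the spirit of the Dovbysh--Sudakov representation \cite{Pa}.

\begin{Lemma}\label{anti}
Fix $\delta\in(0,1)$. For each $n$, let $\vv_1,\dots,\vv_N$ be distinct unit vectors with nonnegative inner products in a Euclidean space, and let $\chi_j=\pm1$. Suppose that $N\to\infty$ and
\begin{equation}\label{energy}
\sum_{j\neq k,\ \|\vv_j-\vv_k\|\leq\delta}\min\{N,\|\vv_j-\vv_k\|^{-1}\}=o(N^2).
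\end{equation}
If $\g$ is standard Gaussian and $D=\sum_j\chi_j{\bf 1}\{\ip{\g}{\vv_j}>0\}$, then $\sup_a\PP(D=a)\to0$.
\end{Lemma}

\begin{proof}
{\it Step 1: splitting.} For fixed $M$, let $V$ be spanned by eigenvectors for the $M$ largest eigenvalues of $N^{-1}\sum\vv_j\vv_j^\top$, enlarging the space if necessary. Let $\w_j$ be the projection of $\vv_j$ on $V^\perp$. The matrix has trace one, so
$$N^{-2}\sum_{j,k}\ip{\w_j}{\w_k}^2\leq1/M.$$
Call $j$ {\it regular} if $\|\w_j\|\geq\delta/4$. Partition the unit ball of $V$ into sets of diameter at most $\delta/2$. This divides the vectors with irregular indices into at most $C(M,\delta)$ classes of diameter at most $\delta$. By (\ref{energy}), each class has $o(N)$ members.

Now let $M\to\infty$ so slowly that still only $o(N)$ indices are irregular. Call a pair $j\neq k$ {\it good} if both indices are regular and $|\ip{\w_j}{\w_k}|\leq M^{-1/4}$, and {\it bad} otherwise. There are $o(N^2)$ bad pairs.

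{\it Step 2: the terms that can change.} Fix $R,K,L\geq2$ and put $\tau=K/N$. Write $\g=(\g'+\tau\g'')/\sqrt{1+\tau^2}$ with $\g',\g''$ independent and standard. Put
$$s_j=\ip{\g'}{\vv_j}/\tau,\qquad H_L=\{j:|s_j|\leq L\}.$$
The $j$th indicator is ${\bf 1}\{s_j+\ip{\g''}{\vv_j}>0\}$. The density of $s_j$ is at most $\tau/2$. So the probability that some indicator with $j\notin H_L$ differs from ${\bf 1}\{s_j>0\}$ is at most $K\int_L^\infty\Phi(-s)\,ds$.

We have $\PP(j\in H_L)\leq KL/N$. Since $\ip{\vv_j}{\vv_k}\geq0$, the joint density of $\ip{\g'}{\vv_j}$ and $\ip{\g'}{\vv_k}$ is at most $\|\vv_j-\vv_k\|^{-1}$. Thus
$$\PP(j,k\in H_L)\leq(2KL/N)^2\min\{N,\|\vv_j-\vv_k\|^{-1}\}.$$
By (\ref{energy}) and Step 1, the expected numbers of irregular indices and of bad pairs in $H_L$ are $o(1)$. Also $\E|H_L|\leq KL$. Hence, with high probability,
\begin{equation}\label{gram}
(\ip{\vv_j}{\vv_k})_{j,k\in H_L}\succeq(\ip{\w_j}{\w_k})_{j,k\in H_L}\succeq(\delta/5)^2I.
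\end{equation}

{\it Step 3: $H_1$ is large.} Condition on the projection of $\g'$ on $V$. Let $H$ be the set of regular $j$ with $|\ip{\g'}{\vv_j-\w_j}|\leq R$. By Markov's inequality, $|H|\geq N/3$ with probability at least $1-2R^{-2}$, for large $n$.

For $j\in H$, the conditional mean of $\ip{\g'}{\vv_j}$ lies in $[-R,R]$ and its conditional variance lies in $[\delta^2/16,1]$. So the conditional probability $p_j$ of $j\in H_1$ is at least $cK/N$, where $c=c(R,\delta)>0$. For a good pair in $H$ the conditional covariance is $o(1)$, so the joint probability is $(1+o(1))p_jp_k$, uniformly. Bad pairs contribute $o(1)$ in expectation, by Step 2. Chebyshev's inequality for $|H_1\cap H|$ gives
$$\PP(|H_1|<cK/6)\leq2R^{-2}+12/(cK)+o(1).$$

{\it Step 4: conclusion.} Fix $\g'$ with (\ref{gram}) and $|H_1|\geq cK/6$. For $j\in H_L$ we may write $\ip{\g''}{\vv_j}=Y_j+(\delta/5)Z_j$. Here $(Y_j)$ is centered Gaussian with variances at most one, and the $Z_j$ are independent standard normal variables, independent of $(Y_j)$. With probability at least $1-2R^{-2}$, at least half of the $j\in H_1$ have $|Y_j|\leq R$. Given such $(Y_j)$, the indicators in $H_L$ are independent, and at least $cK/12$ of them have means bounded away from $0$ and $1$ in terms of $R$ and $\delta$. By (F2) and the preceding steps,
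$$\limsup_{n\to\infty}\ \sup_a\PP(D=a)\leq\frac4{R^2}+\frac{C(R,\delta)}{\sqrt K}+K\int_L^\infty\Phi(-s)\,ds.$$
Let $L\to\infty$, then $K\to\infty$, and then $R\to\infty$.
\end{proof}

\subsection{Close pairs of solutions}

The next lemma bounds the sum in (\ref{energy}) for the set $X$. We handle the two determinants by the Cauchy--Schwarz inequality, as in \cite[Lemma 7]{S23}.

\begin{Lemma}\label{close}
For each $b>(1+\sqrt d)/2$ there is $\delta\in(0,1)$ such that, for large $n$,
$$\E\sum_{\x,\y\in X,\ 0<r\leq\delta}\min\{m^n,r^{-1}\}\leq b^n.$$
\end{Lemma}

\begin{proof}
Consider pairs with given supports $S,T\ni n$. By symmetry we may assume $|T|\geq|S|$. Put $k=|S|-1$, $k'=|T|-1$ and $l=|T\setminus S|$. Apply (F3) to the equations
$$F_i(\x)=0\quad(i\in S\setminus\{n\}),\qquad F_i(\y)=0\quad(i\in T\setminus\{n\})$$
on the product of the positive parts of the two spheres, with the diagonal removed. The density at zero is
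$$(2\pi)^{-(k+k')/2}(1-\rho^{2d})^{-(k'-l)/2}.$$
The rows outside $S\cup T$ are independent of these equations, and their inequalities at $\x$ hold with probability $2^{-(n-1-k-l)}$. We discard all other inequalities.

The Jacobian determinant is $\det J(\x)\det J(\y)$. Under the conditioning, the rows of $J(\x)$ are independent centered Gaussian vectors with covariance at most $dI$. Adding independent Gaussian vectors to them can only increase $\E\det J(\x)^2$, so this expectation is at most $d^kk!$. The corresponding bound holds for $\y$. By Stirling's formula, the volume of the $k$-dimensional unit sphere times $(2\pi)^{-k/2}\sqrt{k!}$ is at most $n^C$. The positive part of the sphere of $\R^S$ has relative volume $2^{-k-1}$. Using the Cauchy--Schwarz inequality, (\ref{near}), and (F4) for $\y$, we see that $(S,T)$ contributes at most
\begin{equation}\label{ST}
n^C(1-d\delta^2)^{-n}\,2^{-n}d^{k/2}(2\sqrt d)^{l}\int_0^\delta r^{l-1}\min\{m^n,r^{-1}\}\,dr.
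\end{equation}
For $l\geq1$ the integral is at most $Cn\delta^{l-1}$.

For $l=0$ we have $S=T$, and we improve the determinant bound. Each relevant $F_i$ vanishes at both ends of the arc from $\x$ to $\y$, and its second derivative along the arc has bounded variance. By Rolle's theorem, its derivative at $\x$ along the arc has conditional variance at most $Cr^2$. Expand $\det J(\x)$ along the corresponding column. Each entry is independent of its cofactor, so $\E\det J(\x)^2\leq Cnr^2d^kk!$. The same holds for $\y$. This inserts a factor $Cnr^2$ in the integral in (\ref{ST}), which is then at most $Cn$.

Take $\delta$ so small that $\alpha=(2\sqrt d\,\delta)^{1/2}<1$. Since $|S\setminus T|\leq l$, we have $(2\sqrt d\,\delta)^l\leq\alpha^{|S\triangle T|}$, and the sum of the latter over $T$ is at most $(1+\alpha)^n$. Summing also over $S$, we obtain the bound
$$n^C\delta^{-1}\Big(\frac{1+\alpha}{1-d\delta^2}\cdot\frac{1+\sqrt d}2\Big)^n.$$
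The lemma follows by taking $\delta$ small.
\end{proof}

\subsection{Exponentially many solutions}

To combine Lemmas \ref{anti} and \ref{close}, we need $|X|^2$ to be much larger than $b^n$. This subsection is devoted to the following bound.

\begin{Theorem}\label{many}
With high probability, $|X|\geq(d^{1/4}/1.1)^n$.
\end{Theorem}

We impose the constraints one row at a time on a measure of candidate solutions. Before each row, we localize the measure around a center $\p$. We then divide the new constraint by its probability given the value of the row at $\p$. This compensates for the correlation shared by all candidates. Adding constraints one at a time is a standard method for perceptron models \cite{T11,NS}. The localization is related to Subag's bands for spherical spin glasses \cite{S24}, and the use of weights to repair a second moment is familiar from Achlioptas and Peres \cite{AP}. No theorem from these works is needed.

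Put
$$k=\lceil n/2\rceil,\qquad\eta=n^{-0.49},\qquad\omega=\exp(-n^2),\qquad\varepsilon=\omega^5.$$
Let $\mu$ be the following probability measure. Choose uniformly a $k$-element set $S\ni n$, and then a uniform point in the positive part of the unit sphere of $\R^S$.

Call $\p\in\R^n$ {\bf admissible} if $0<\|\p\|^2\leq0.55+3\eta$. Put $\hat\p=\p/\|\p\|$, and let $B(\p)$ be the set of unit vectors $\x\geq\0$ with $|\ip{\x}{\hat\p}-\|\p\||\leq\eta$. For a row $i<n$ define
$$\sigma^2=1-\|\p\|^{2d},\qquad t=\|\p\|^{2d}/\sigma^2,\qquad\xi=F_i(\hat\p),\qquad\theta=\sqrt t\,\xi,$$
and
\begin{equation}\label{weight}
W_i(\x)=\begin{cases}\sigma\,\varphi_\varepsilon(F_i(\x))/\varphi(\theta),&x_i>0,\\[1mm]
{\bf 1}\{F_i(\x)>0\}/\Phi(\theta),&x_i=0.\end{cases}
\end{equation}
Here $\xi$ is standard normal and $\sigma^2=1/(1+t)$. Since $0.55^3<1/6$, we have $t\leq1/5$ for large $n$. Note also that
\begin{equation}\label{norm}
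1/\varphi(\theta)+1/\Phi(\theta)\leq C(1+|\xi|)\exp(\xi^2/10).
\end{equation}

For a pair $\x,\y$, let $h_i\in\{0,1,2\}$ count the positive numbers among $x_i,y_i$. For $\rho\geq0.55$ and a fixed $\delta\in(0,1/2)$, define $K_0,K_1,K_2\geq1$ by
$$\begin{array}{c|ccc}
&K_0&K_1&K_2\\ \hline
r>\delta&1+\frac{2\lambda}\pi\arcsin(\rho^3)&1+0.3\rho^6&1.021\,(1-\rho^6)^{-1/2}\\[1mm]
r\leq\delta&2.32&C_0&1.021\,(1-\rho^{2d}+\varepsilon^2)^{-1/2}
\end{array}$$
Here $\lambda=1$ for $\rho\leq0.72$, $\lambda=1.32$ for $\rho>0.72$, and $C_0$ is a sufficiently large absolute constant.

\begin{Lemma}\label{pair}
Uniformly over admissible $\p$ and over $\x,\y\in B(\p)$ with $\rho\geq0.55$,
$$\E\,W_i(\x)W_i(\y)\leq(1+o(1))K_{h_i}.$$
\end{Lemma}

\begin{proof}
Put $c=\rho^d$. First let $h_i=2$. Obtain $U,U'$ from $F_i(\x),F_i(\y)$ by adding independent normal errors of variance $\varepsilon^2$. Then
$$\E\,W_i(\x)W_i(\y)=\frac{\sigma^2}{\sqrt{(1+\varepsilon^2)^2-c^2}}\ \E[\exp(\theta^2)\mid U=U'=0].$$
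Under this conditioning $\theta$ is centered, with variance at most ${\rm Var}(\theta\mid U)=t\sigma^2+o(1)$. Since $\sigma^2(1-2t\sigma^2)^{-1/2}=(1-t^2)^{-1/2}<1.021$, both bounds $K_2$ follow.

For the other cases put $\psi(s)=2\Phi(s)-1$. Comparing the Gaussian measures of a square and a disc of equal area gives P\'olya's inequality $1-\psi(s)^2\geq\exp(-2s^2/\pi)$. Therefore
$$\beta:=\E\frac{\psi(\theta)^2}{1-\psi(\theta)^2}\leq(1-4t/\pi)^{-1/2}-1\leq0.8\,t,$$
where the last step uses convexity on $[0,1/5]$. By the symmetry of $\theta$,
\begin{equation}\label{invPhi}
\E[1/\Phi(\theta)]=2(1+\beta)\leq2.32.
\end{equation}
Let $r\leq\delta$. For $h_i=0$, drop one indicator and use (\ref{invPhi}). For $h_i=1$, drop the indicator, bound the conditional density given $\xi$ by a constant, and use (\ref{norm}).

Let $r>\delta$. Given $\xi$, the pair $F_i(\x),F_i(\y)$ is uniformly nondegenerate. By (\ref{norm}), dominated convergence and compactness, it suffices to treat the limiting parameters $\eta=\varepsilon=0$. Then $F_i(\x)=\sigma(\theta+Z)$ and $F_i(\y)=\sigma(\theta+Z')$, where $Z,Z'$ are standard normal, independent of $\theta$, with correlation
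$$\kappa=c-t(1-c)\in[0,c].$$

For $h_i=1$, put $\gamma=\sqrt{(1-\kappa)/(1+\kappa)}\geq1-\kappa$. Symmetry, and the concavity of $\psi$ on $[0,\infty)$, show that the expectation is
$$\E\frac{\Phi(\gamma\theta)}{\Phi(\theta)}=\E\frac{1-\psi(\theta)\psi(\gamma\theta)}{1-\psi(\theta)^2}\leq1+(1-\gamma)\beta\leq1+0.8\,t(1.2c-t)\leq1+0.3c^2.$$

For $h_i=0$, differentiation with respect to the correlation gives
$$\PP(Z,Z'>-\theta\mid\theta)-\Phi(\theta)^2=\frac1{2\pi}\int_0^{\arcsin\kappa}\exp\Big(-\frac{\theta^2}{1+\sin u}\Big)du.$$
The integrand is nondecreasing, and for $\kappa=1$ the value is $\Phi(\theta)(1-\Phi(\theta))$. With (\ref{invPhi}), the expectation is thus at most $1+(1+2\beta)\frac2\pi\arcsin\kappa$. Finally, $\arcsin\kappa\leq(\kappa/c)\arcsin c$, and
$$(1+2\beta)\kappa\leq c+t(2.6c-1)\leq\lambda c,$$
because $2.6\cdot0.72^3<1$ and $t\leq1/5$. Since $c\leq\rho^3$, the lemma follows.
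\end{proof}

\begin{Lemma}\label{integral}
If $\delta$ is small enough, then for large $n$
$$\iint_{r\leq\delta}\prod_{i<n}K_{h_i}\,d\mu\,d\mu\leq(1.089\,d^{-1/4})^n,\qquad
\iint_{\rho\geq0.55}\prod_{i<n}K_{h_i}\,d\mu\,d\mu\leq0.997^n.$$
\end{Lemma}

\begin{proof}
Fix $\x$ with support $S$. There are at most $\binom nl^2$ supports $T$ with $|T\setminus S|=l$. For these, $h_i$ equals $2$ on $k-1-l$ rows $i<n$, equals $1$ on $2l$ rows, and equals $0$ on at most $n-k$ rows. By (F4) and (\ref{near}), the first integral is at most
$$\frac{2^k\,2.32^{n-k}}{\binom{n-1}{k-1}}\sum_{l<k}\binom nl^2C_0^{2l}\int_0^\delta\Big(\frac{1.021}{\sqrt{d(1-d\delta^2)r^2+\varepsilon^2}}\Big)^{k-1-l}kr^{k-2}\,dr.$$
The inner integral is at most $n^C\big(1.021/\sqrt{d(1-d\delta^2)}\big)^{k-1}(\sqrt d\,\delta)^l$. For $l=0$ this uses $\log(1/\varepsilon)=5n^2$. Also $\sum_l\binom nl^2(C\delta)^l\leq(1+\sqrt{C\delta})^{2n}$. As $\delta\to0$, the exponential base of the resulting bound tends to $(1.021\cdot1.16)^{1/2}d^{-1/4}<1.089\,d^{-1/4}$. This proves the first inequality. Note that $1.089\,d^{-1/4}<0.83$.

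It remains to consider $0.55\leq\rho<1-\delta^2/2$. Let $\z$ be standard Gaussian in $\R^n$, with positive part $\z^+$. Then $\mu$ is the law of $\z^+/\|\z^+\|$ given the following event: $z_n>0$, exactly $k$ coordinates are positive, and $|\|\z^+\|^2-n/2|\leq1$. This event has probability at least $1/(Cn)$.

Cover the range of $\rho$ by at most $n$ subintervals of length at most $1/n$, and consider one with right endpoint $s$. The $K_h$ are nondecreasing in $\rho$, so we may evaluate them at $s$. We may also include the factor $i=n$. Let $\z,\z'$ be two conditioned copies whose value of $\rho$ lies in this subinterval, and let $a_i,b_i$ be the positive parts of their coordinates. Then
$$\sum_{i=1}^n\Big(\frac{a_i^2+b_i^2}2-\frac{a_i^2+b_i^2-2sa_ib_i}{2(1-s^2)}\Big)=O_\delta(1).$$
Insert the exponential of this sum in the integrand, and remove all conditioning and restrictions. This costs a factor $C(\delta)n^2$, and the expectation now factorizes over $i$. With the inserted weight, the events $h_i=2,1,0$ have masses
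$$\sqrt{1-s^2}\Big(\frac14+\frac{\arcsin s}{2\pi}\Big),\qquad\frac{\sqrt{1-s^2}}2,\qquad\frac14.$$
So the subinterval contributes at most $C(\delta)n^2G(s)^n$, where
$$G(s)=1.021\,\frac{\frac14+\frac1{2\pi}\arcsin s}{\sqrt{1+s^2+s^4}}+\frac14+f_\lambda(s),$$
$$f_\lambda(s)=\frac{\lambda\arcsin(s^3)}{2\pi}+\frac{1+0.3s^6}2\sqrt{1-s^2}.$$

We claim that $G<0.9962$ on $[0.55,1]$, which will finish the proof. The convex function $\sqrt{1+s^2+s^4}$ is at least $1.18+0.74(s-0.55)$ on $[0.55,0.8]$, by its tangent at $0.55$. It is also at least $\sqrt3\,s$. The numerator $\frac14+\frac1{2\pi}\arcsin s$ is convex, and at $s=0.55,\,0.8,\,1$ it is at most $0.343,\,0.398,\,0.5$. Comparing at the endpoints of $[0.55,0.8]$ and $[0.8,1]$, we find that the quotient is at most $0.292$. Next, $s^4(1-s^2)\leq4/27$, so for a constant $\lambda\leq1.32$,
$$f_\lambda'(s)\leq\frac s{\sqrt{1-s^2}}\Big(\frac{\sqrt3\,\lambda}{2\pi}+0.9\cdot\frac4{27}-\frac12\Big)<0.$$
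Since $f_1(0.55)<0.448$ and $f_{1.32}(0.72)<0.442$, we get
$$G\leq1.021\cdot0.292+0.25+0.448<0.9962.\qedhere$$
\end{proof}

The next lemma shows that a localized measure keeps almost all its mass when a row is imposed.

\begin{Lemma}\label{step}
Let $\p$ be admissible, and let $\nu$ be a probability measure on $B(\p)$ with
\begin{equation}\label{pure}
(\nu\otimes\nu)\{|\rho-\|\p\|^2|>3\eta\}\leq2n^{-2}.
\end{equation}
For large $n$, the inequalities $\xi^2\leq2.1\log n$ and $\int W_i\,d\nu\geq1-1/\log n$ both hold, except with probability at most
$$n^{-1.02}+9(\log n)^2\ \E\iint_{\rho\geq0.55}W_i(\x)W_i(\y)\,d\nu\,d\nu.$$
\end{Lemma}

\begin{proof}
The event $\mathcal E=\{\xi^2\leq2.1\log n\}$ fails with probability at most $2n^{-1.05}$. Write $W_i(\x)=\Lambda_\x f_\x(F_i(\x))$, where $f_\x$ is $\varphi_\varepsilon$ or ${\bf 1}_{(0,\infty)}$ and $\Lambda_\x$ is a function of $\xi$. By (\ref{norm}), $\Lambda_\x\leq n^{0.22}$ on $\mathcal E$.

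Write $\x=a_\x\hat\p+\bar\x$ with $\bar\x\perp\hat\p$. Then $\|\bar\x\|^2\geq0.4$. Split $(\R^n)^{\otimes d}$ orthogonally into the span of $\hat\p^{\otimes d}$, the space $(\hat\p^\perp)^{\otimes d}$, and the complement of both. This gives
$$F_i(\x)=a_\x^d\,\xi+\ip{\g'}{\w(\x)}+\ip{\g''}{\bar\x^{\otimes d}},$$
where $\xi,\g',\g''$ are independent and standard, and
$$\ip{\w(\x)}{\w(\y)}=\rho^d-(a_\x a_\y)^d-\ip{\bar\x}{\bar\y}^d.$$
Call a pair {\it typical} if $|\rho-\|\p\|^2|\leq3\eta$. Typical pairs satisfy $|\ip{\bar\x}{\bar\y}|\leq5\eta$ and $|\ip{\w(\x)}{\w(\y)}|\leq C\eta$. Put $Y=\int W_i\,d\nu$, $Y_1=\E[Y\mid\xi,\g']$ and $Y_0=\E[Y\mid\xi]$. We compare these on $\mathcal E$.

First, given $\xi$, the variable $F_i(\x)$ has mean $\sigma\theta+O(\eta|\xi|)$ and variance $\sigma^2+O(\eta)$. By (\ref{weight}), $Y_0=1+O(\eta\log n)$.

Second, averaging over $\g''$ convolves $f_\x$ with a normal density of variance at least $0.4^d$. The result has derivative bounded by $C$. Hence
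$$\|\nabla_{\g'}Y_1\|^2\leq Cn^{0.44}\iint|\ip{\w(\x)}{\w(\y)}|\,d\nu\,d\nu\leq Cn^{-0.05}.$$
By (F1), $|Y_1-Y_0|\leq1/(3\log n)$ except with probability $o(n^{-2})$.

Third, we bound $\E[(Y-Y_1)^2;\mathcal E]$ by integrating the covariances of $W_i(\x)$ and $W_i(\y)$ given $\xi,\g'$. For a typical pair, the two terms involving $\g''$ have variances in $[0.4^d,1]$ and covariance $O(\eta^3)$, since $d\geq3$. Their joint density at $(u,v)$ differs from the product of the marginals by at most $C\eta^3\exp(-(u^2+v^2)/4)$. Moreover $\int f_\x(s+u)\exp(-u^2/4)\,du\leq C$ for all $s$. So a typical pair contributes at most $Cn^{0.44}\eta^3$. For the other pairs, bound the covariance by the expected product. If $\rho<0.55$, then $\E f_\x(F_i(\x))f_\y(F_i(\y))\leq C$. Thus, by (\ref{pure}),
$$\E[(Y-Y_1)^2;\mathcal E]\leq Cn^{0.44}(\eta^3+n^{-2})+\E\iint_{\rho\geq0.55}W_i(\x)W_i(\y)\,d\nu\,d\nu.$$
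The first term is $O(n^{-1.03})$. Chebyshev's inequality at level $1/(3\log n)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Fix $\delta$ as in Lemma \ref{integral}, and write $|\nu|$ for the total mass of a measure $\nu$. Let $\mu_0$ be the restriction of $\mu$ to the vectors whose positive coordinates are all at least $\omega$. Then $|\mu_0|=1-o(1)$. We construct measures $\mu_1,\dots,\mu_{n-1}$, where $\mu_i$ depends only on $\g_1,\dots,\g_i$.

{\it Step 1: localization.} Throughout the construction we keep a subspace $V\subset\R^n$ and a center $\p\in V$, starting from $V=\{\0\}$ and $\p=\0$. A {\it cut} of the current measure $\nu$ is possible if some unit vector $\uu\perp V$ satisfies
$$\nu\{\x:\ip{\x}{\uu}>\eta\}>n^{-2}|\nu|.$$
Cover $(\eta,1]$ by at most $\eta^{-2}$ intervals $[a,a+\eta^2)$ with $a\geq\eta$. The cut restricts $\nu$ to the heaviest slice $\{a\leq\ip{\x}{\uu}<a+\eta^2\}$, adds $\uu$ to $V$, and replaces $\p$ by $\p+a\uu$. It keeps a fraction at least $n^{-3}$ of the mass. The condition on $\uu$ is open, so we can make all choices measurable by using normalized rational vectors.

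At stage $i$, start from $\mu_{i-1}$ and cut until no cut is possible. Call the result $\nu_i$. If $\p$ is admissible, put $d\mu_i=W_i\,d\nu_i$. Otherwise put $\mu_i=0$. The direction of $\e$ allows a cut at stage $1$, so $\p\neq\0$.

Every surviving point lies in all the previous slices. By Bessel's inequality, there are at most $\eta^{-2}$ cuts in all stages together. If $P_V$ denotes the projection on $V$, surviving points therefore satisfy $\|P_V\x-\p\|\leq\eta$, and so they lie in $B(\p)$. Since $\nu_i$ admits no cut, for each $\x$ we have
$$\nu_i\{\y:|\ip{\x-P_V\x}{\y}|>\eta\}\leq2n^{-2}|\nu_i|.$$
Hence $\nu_i/|\nu_i|$ satisfies (\ref{pure}) whenever $\nu_i\neq0$.

{\it Step 2: pairs.} The slices and the center at stage $i$ are independent of $\g_i$, and cuts only decrease the measure. Apply Lemma \ref{pair} row by row, and then Lemma \ref{integral}. Since $K_h\geq1$, we obtain for all $0\le i<n$
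\begin{align}
\E(\mu_i\otimes\mu_i)\{\rho\geq0.55\}&\leq0.998^n,\label{p1}\\
\E(\mu_i\otimes\mu_i)\{r\leq\delta\}&\leq(1.09\,d^{-1/4})^n.\label{p2}
\end{align}

{\it Step 3: mass.} Call stage $i$ {\it successful} if $\p$ is admissible, $\xi^2\leq2.1\log n$, and $|\mu_i|\geq(1-1/\log n)|\nu_i|$. If all earlier stages are successful, then
$$|\nu_i|\geq M_*:=\tfrac12(1-1/\log n)^n\,n^{-3\eta^{-2}}=\exp(-o(n)).$$
Suppose that this is so. If $\p$ is not admissible, then (\ref{pure}) gives $(\mu_{i-1}\otimes\mu_{i-1})\{\rho\geq0.55\}\geq M_*^2/2$. If $\p$ is admissible, apply Lemma \ref{step} to $\nu_i/|\nu_i|$, conditionally on the earlier rows. By (\ref{p1}), the probability that $i$ is the first unsuccessful stage is at most
$$n^{-1.02}+(2+9(\log n)^2)\,0.998^nM_*^{-2}.$$
Summing over $i$, we see that with high probability all stages are successful and $|\mu_{n-1}|\geq M_*$.

{\it Step 4: exact solutions.} Assume that all stages are successful. By Lemma \ref{nondeg}, we may also assume that $\|\A\|\leq n^m$ and that $\A$ is not $\omega$-degenerate. All weights are at most $n/\varepsilon$. So the points with $x_i>0$ and $|F_i(\x)|>\omega^4$ for some $i<n$ have $\mu_{n-1}$-mass at most
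$$(n/\varepsilon)^n\exp(-1/(2\omega^2))\leq M_*/2.$$

Let $\x$ be any other surviving point of positive weight, with support $S$, and put $S'=S\setminus\{n\}$. Then $|F_i(\x)|\leq\omega^4$ for $i\in S'$ and $x_i\geq\omega$ for $i\in S$. By nondegeneracy, $F_j(\x)>\omega$ for $j\notin S$, and $\|J(\x)^{-1}\|\leq1/\omega$. The first two derivatives of $F$ near $\x$ are bounded by $n^C$. Hence the map
$$\uu\mapsto\uu-J(\x)^{-1}\big(F_i(\x+\uu)\big)_{i\in S'}$$
is a contraction of the ball of radius $2\sqrt n\,\omega^3$ in $\R^S\cap\x^\perp$ into itself. If $\uu$ is its fixed point, then $(\x+\uu)/\|\x+\uu\|$ lies within $\omega^2$ of $\x$. The strict inequalities persist there, so this point belongs to $X$.

Thus a mass at least $M_*/2$ is carried by $|X|$ balls of radius $\omega^2$. Make the balls disjoint by assigning each point to one of them. The Cauchy--Schwarz inequality gives
$$M_*^2/4\leq|X|\cdot(\mu_{n-1}\otimes\mu_{n-1})\{r\leq\delta\}.$$
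By (\ref{p2}) and Markov's inequality, the last factor is at most $n(1.09\,d^{-1/4})^n$ with high probability. Since $M_*=\exp(-o(n))$, the theorem follows.
\end{proof}

\subsection{The proportion of Q-tensors}

We can now prove the main theorem.

\begin{Theorem}\label{Q}
Fix $m\geq4$, and let $\A$ be a Gaussian tensor of order $m$ and dimension $n$. For every $K>0$,
$$\lim_{n\to\infty}\PP(\A\mbox{ is an R$_0$-tensor and }|\deg(\A)|\geq K)=1.$$
In particular, $\A$ is a Q-tensor with probability tending to one.
\end{Theorem}

\begin{proof}
Since $d\geq3$, we can choose $b$ with $(1+\sqrt d)/2<b<\sqrt d/1.21$. Take $\delta$ from Lemma \ref{close}, and put $N=|X|$. By Proposition \ref{formula}, Theorem \ref{many}, Lemma \ref{close} and Markov's inequality, the rows $\g_1,\dots,\g_{n-1}$ satisfy with high probability
$$(d^{1/4}/1.1)^n\leq N\leq m^n,\qquad\sum_{\x,\y\in X,\ 0<r\leq\delta}\min\{N,r^{-1}\}\leq nb^n=o(N^2).$$
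The unit vectors $\x^{\otimes d}$, $\x\in X$, have nonnegative inner products, and $\|\x^{\otimes d}-\y^{\otimes d}\|\geq\|\x-\y\|$. So they satisfy (\ref{energy}) along every sequence of such rows. The vector $\g_n$ is independent of $X$ and of the signs in (\ref{degsum}). Lemma \ref{anti} therefore gives $\sup_a\PP(\deg(\A)=a)\to0$. Sum over the integers $|a|<K$, and apply Lemma \ref{gowda}.
\end{proof}

For matrices the conclusion is reversed, and a single vector $\q$ shows this.

\begin{Theorem}\label{matrix}
A Gaussian $n\times n$ matrix $A$ is a Q-matrix with probability at most $4/\sqrt n$.
\end{Theorem}

\begin{proof}
Take $\q=-\e$. Almost surely, a solution with support $S$ of size $k\geq1$ must have $\x_S=A_{SS}^{-1}\e_S$. By orthogonal invariance, the direction of this vector is uniform and independent of its length. The length has the law of $\sqrt k/|Z|$, with $Z$ standard normal. Indeed, the length of a column of $A_{SS}^{-1}$ is the reciprocal of the distance from a row of $A_{SS}$ to the span of the others.

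The rows outside $S$ are independent of $\x_S$. By log-concavity, $2\Phi(-s)\leq\exp(-\sqrt{2/\pi}\,s)$. So a solution with support $S$ exists with probability
$$2^{-k}\,\E\,\Phi(-|Z|/\sqrt k)^{n-k}\leq2^{-n}\,\E\exp\Big(-\sqrt{\frac2\pi}\,\frac{n-k}{\sqrt n}|Z|\Big)\leq2^{-n}\frac{2\sqrt n}{n-k+1}.$$
The sum over $S$ is at most $4\sqrt n/(n+1)$.
\end{proof}

Finally, we return to the relation between existence and uniqueness. For a typical tensor, existence holds for every $\q$, while uniqueness fails for every $\q>\0$.

\begin{Corollary}
Fix $m\geq4$ and $K\geq2$. With high probability, a Gaussian tensor $\A$ of order $m$ has all the following properties.
\begin{itemize}
\item[(i)] For every polynomial map $P$ of degree less than $m-1$ and every $\q\in\R^n$, the complementarity problem for $\A\x^{m-1}+P(\x)+\q$ has a nonempty compact solution set.
\item[(ii)] For every such $P$ and almost every $\q$, this problem has at least $K$ solutions.
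\item[(iii)] For every $\q>\0$, the TCP $(\q,\A)$ has a nonzero solution.
\end{itemize}
\end{Corollary}

\begin{proof}
By Theorem \ref{Q} we may assume $|\deg(\A)|\geq K$. Then (i) and (iii) follow from Lemma \ref{gowda}. For (ii), consider for each $S\subset I_n$ the map
$$\R^S\times\R^{I_n\setminus S}\to\R^n,\qquad(\x,\w)\mapsto\w-F(\x)-P(\x).$$
By Sard's theorem, almost every $\q$ is a regular value of all these maps. Almost every $\q$ also avoids the images of the coordinate hyperplanes. For such $\q$, the map $\min\{\x,F(\x)+P(\x)+\q\}$ is smooth and regular at each zero. Each solution then contributes $\pm1$ to the degree, so there are at least $|\deg(\A)|$ solutions.
\end{proof}

\end{document}
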